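# The Space Needed to Represent All Near-Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how many bits are needed to record exactly which cuts of a weighted undirected graph have value at most α times the minimum. For α = 1, the cactus representation uses $O(n\log n)$ bits. We show that nothing so small exists for any fixed α > 1. For $1<\alpha<3/2$ the worst case is $\Theta(n^{4/3})$ bits. The lower bound hides point-line incidences among the cuts, and the upper bound rests on a proof that $n\times n$ Monge matrices have $2^{\Theta(n^{4/3})}$ sign patterns. In the same range we give a data structure of $O(n^{4/3}\log n)$ words that tests a cut in $O(n\log n)$ time.

For every fixed α > 3/2 the requirement jumps to $\Omega(n^2)$ bits. This is within a logarithmic factor of the truth, and for α > 2 the answer is $\Theta(n^2\log n)$. The exponent at the single value α = 3/2 is left open. We also show that recording all minimum $r$-way cuts takes $\Theta(n^2)$ bits for every fixed $r\ge 3$.

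## 1 Introduction

### 1.1 The Problem

Let $G$ be a connected undirected graph on the vertex set $[n]=\{1,\dots,n\}$, with positive real edge weights. A *cut* is a partition of the vertices into two nonempty sets, and its *value* is the weight of the edges between them. We write $c$ for the minimum cut value. A cut is *α-minimal* if its value is at most $\alpha c$.

A *representation* of the α-minimal cuts is a string from which the family of these cuts can be recovered without access to $G$. It need not give their values. Let $\mathrm{bits}_\alpha(n)$ be the base-2 logarithm of the number of different families that arise as $G$ varies. Up to rounding, this is the worst-case length of the best possible representation. We ask the same question about *minimum $r$-way cuts*, the partitions into $r$ nonempty sets that minimize the weight between sets.

Throughout, α and $r$ are fixed, and hidden constants may depend on them. A word has $O(\log n)$ bits.

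### 1.2 Applications

Karger and Stein [KS96] motivated the enumeration of near-minimum cuts by network reliability and by cutting plane methods. Representations of these cuts have since been used to bound the integrality gap of the traveling salesman problem [KKO22] and to construct thin trees [KOY26]. A lower bound on $\mathrm{bits}_\alpha(n)$ limits every structure theorem that describes the family exactly. It also limits any algorithm that must learn the family through queries.

### 1.3 History

#### 1.3.1 Counting cuts

The Contraction Algorithm shows that there are $O(n^{2\alpha})$ α-minimal cuts [KS96]. Henzinger and Williamson [HW96] proved an $O(n^2)$ bound for α < 3/2, and Karger [Kar00] proved $O(n^{\lfloor 2\alpha\rfloor})$ in general. Cong and Xu [CX26] recently obtained the sharp exponents for strict thresholds and for multiway cuts.

#### 1.3.2 Representing cuts

The cactus of Dinitz, Karzanov and Lomonosov [DKL76] stores all minimum cuts in $O(n)$ words. Labeled cycles show that this is optimal. Dinitz and Nutov [DN95] extended it to the cuts of value $c+1$ in unweighted graphs.

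Karger and Stein observed that the trace of their recursive algorithm is a data structure for all α-minimal cuts, of size $\tilde O(n^{2\alpha})$, or for all minimum $r$-way cuts, of size $\tilde O(n^{2(r-1)})$. Benczúr [Ben95, BG08] gave a polygon representation of size $O(n^2)$ for α < 6/5. For polynomially bounded integer weights, the graph itself is a representation of $O(n^2)$ words.

Linear size is attainable if extra cuts are allowed into the description. Most recently, Sun [Sun27] showed that for α < 5/4 there are four circular orders of the vertices such that each α-minimal cut is an arc in one of them. The orders do not say which arcs are α-minimal. Cut sketches [ACK+16] have near-linear size, but they can err near the threshold.

For exact representations of weighted graphs, we know of no earlier subquadratic upper bound for any α > 1. We also know of no earlier lower bound beyond $\Omega(n\log n)$ for any α < 2.

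### 1.4 Our Contribution

We prove the bounds in Figure 1. The upper bounds hold for real weights. The lower bounds need only integer weights polynomial in $n$.

| family | lower bound | upper bound |
|---|---|---|
| α = 1 (known) | $\Omega(n\log n)$ | $O(n\log n)$ |
| 1 < α < 3/2 | $\Omega(n^{4/3})$ | $O(n^{4/3})$ |
| α = 3/2 | $\Omega(n^{4/3})$ | $O(n^2\log n)$ |
| 3/2 < α ≤ 2 | $\Omega(n^2)$ | $O(n^2\log n)$ |
| α > 2 | $\Omega(n^2\log n)$ | $O(n^2\log n)$ |
| minimum $r$-way cuts, $r\ge3$ | $\Omega(n^2)$ | $O(n^2)$ |

Figure 1: Bits Needed to Represent a Family of Cuts

Thus the cactus has no exact analogue of near-linear size, however close the constant α > 1 is to 1. On the other hand, the quadratic size of the polygon representation can be beaten by a polynomial factor, and over a wider range of α. The $O(n^{4/3})$ bound is a counting argument, but at the cost of two logarithmic factors we obtain an efficient data structure. Once α exceeds 3/2, the family can carry as much information as an arbitrary $n$-vertex graph.

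### 1.5 Related Work

Several of our tools are borrowed. Fox, Pach and Suk [FPS24] perturbed the incidences of a grid independently to obtain $2^{\Omega(n^{4/3})}$ intersection graphs of pseudo-segments. Our first lower bound uses the same idea, but the perturbations must now be produced by nonnegative edge weights.

Our count of sign patterns uses random sampling in the manner of Clarkson and Shor [CS89]. Its halving step is an encoding counterpart of the two-dimensional fractional cascading with which Chan and Zheng [CZ22] solved Hopcroft's problem. Cardinal et al. [CCI+18] used related decompositions to encode order types.

The reduction of cut problems to spanning trees is due to Karger [Kar00], and for multiway cuts to Thorup [Tho08]. Monge matrices, and the notion of one tree edge being interested in another, appear in the minimum cut algorithms of Mukhopadhyay and Nanongkai [MN20] and of Gawrychowski, Mozes and Weimann [GMW21].

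### 1.6 Presentation Overview

Section 2 builds graphs from Monge matrices and proves the lower bounds. Section 3 counts sign patterns of Monge matrices. Section 4 breaks the cuts of an arbitrary graph into Monge matrices and proves the upper bounds. Section 5 gives the data structure, and Section 6 treats multiway cuts.

## 2 Lower Bounds

The *slacks* of a real matrix $M$ are the numbers
$$\mu(g,h)=M(g,h+1)+M(g+1,h)-M(g,h)-M(g+1,h+1).$$
The matrix is *Monge* if all its slacks are nonnegative. Equivalently,
$$M(i,j)+M(i',j')\le M(i,j')+M(i',j)\qquad\text{whenever } i<i',\ j<j'.$$
Submatrices and transposes of Monge matrices are Monge. Adding a function of the row alone, or of the column alone, changes no slack.

### 2.1 From Matrices to Graphs

Consider $d$ disjoint paths between two vertices $s$ and $t$. Separating $s$ from $t$ costs about $d/2$ times the minimum cut, and we may choose where to cut each path. Light edges between the paths make the cost depend on these choices. The next lemma shows that any sum of Monge matrices can be produced in this way.

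**Lemma 2.1** *Fix $d\ge2$ and $\alpha>d/2$. Let*
$$F(i_1,\dots,i_d)=\sum_{p<q}M_{pq}(i_p,i_q),\qquad i_p\in[k_p],$$
*where the $M_{pq}$ are integer Monge matrices with entries of absolute value at most $H\ge 1$. For every $n\ge 3+\sum_p(k_p-1)$ there is an $n$-vertex graph with integer weights $O(H)$ in which a cut $S(i_1,\dots,i_d)$ is α-minimal if and only if $F(i_1,\dots,i_d)\le0$. The cuts $S(i_1,\dots,i_d)$ do not depend on the entries of the matrices.*

**Proof:** Take $d$ internally disjoint paths $s=v_{p,0},v_{p,1},\dots,v_{p,k_p}=t$. At least one vertex is left over. We call the leftover vertices *pendants* and attach each of them to $s$. One side of $S(i_1,\dots,i_d)$ consists of the pendants and all $v_{p,g}$ with $g<i_p$.

For $p<q$, $1\le g<k_p$ and $1\le h<k_q$, join $v_{p,g}$ to $v_{q,h}$ by an edge whose weight is the slack $\mu(g,h)$ of $M=M_{pq}$. (Edges of weight zero are omitted.) Put $i=i_p$ and $j=i_q$. The indicator that this edge crosses the cut is
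$$[g<i]+[h<j]-2[g<i][h<j].$$
Moreover,
$$\sum_{g<i,\ h<j}\mu(g,h)=M(1,j)+M(i,1)-M(1,1)-M(i,j).$$
In particular the slacks sum to at most $4H$. So the edges between paths $p$ and $q$ contribute $2M(i,j)$ to the cut, plus a function of $i$ and a function of $j$. All edges between paths together contribute
$$2F(i_1,\dots,i_d)+\sum_p\varphi_p(i_p)$$
for integer functions satisfying $|\varphi_p|\le U=O(H)$.

Choose a positive integer $c=O(H)$ with $(2\alpha/d-1)c\ge 2U+2$, and let $L=\lfloor\alpha c/d\rfloor$. Give the $i$th edge of path $p$ weight $L-\varphi_p(i)$. Give each pendant edge weight $c$, and add an edge $(s,t)$ of weight $\lfloor\alpha c\rfloor-dL\ge0$.

A cut that separates two path vertices crosses at least two path edges, so its value is at least $2(L-U)\ge c$. Any other cut crosses a pendant edge, and a single pendant forms a cut of value $c$. The minimum cut value is therefore $c$. The value of $S(i_1,\dots,i_d)$ is $\lfloor\alpha c\rfloor+2F(i_1,\dots,i_d)$. Since $F$ is an integer, this is at most $\alpha c$ exactly when $F\le0$. □

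### 2.2 Two Paths

If a Monge matrix has large slacks, each of its zero entries can be raised independently of the others. We therefore look for a matrix with positive slacks and many zeros. We start from Elekes's grid of points and lines [Ele02]. Its repeated abscissas and slopes would give zero slacks, so we apply a projective transformation to separate them.

**Lemma 2.2** *For every positive integer $k$ there is a set $Z$ of $k^4$ positions in a $2k^3\times k^3$ matrix such that every assignment $\sigma:Z\to\{0,1\}$ extends to an integer Monge matrix with entries of absolute value $O(k^{14})$.*

**Proof:** Index the rows by $(x,y)\in[k]\times[2k^2]$ and the columns by $(a,b)\in[k]\times[k^2]$. Let $K=2k^3$ and define
$$D=\frac{y-ax-b}{(Kx+y)(K+a)}=\frac1{K+a}-\frac{x}{Kx+y}-uv,\qquad u=\frac1{Kx+y},\quad v=\frac b{K+a}.$$
Let $Z$ be the set of zeros of $D$. Each choice of $x,a,b$ gives exactly one zero, so $|Z|=k^4$.

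Different rows have different values of $u$, because $1\le y\le K$. Different columns have different values of $v$. Indeed, equality gives $K(b-b')=b'a-ba'$, whose right side has absolute value less than $K$. This forces $b=b'$ and then $a=a'$.

Order the rows by increasing $u$ and the columns by increasing $v$. Each slack of $D$ is then the product of a gap between consecutive values of $u$ and a gap between consecutive values of $v$. The denominators of $u$ and $v$ are at most $4k^4$ and $3k^3$, so every slack is at least $1/(144k^{14})$.

Multiply $D$ by $576k^{14}$, round each entry down, and add σ on $Z$. After the multiplication every slack is at least 4. Each of the other two steps lowers a slack by at most 2. Since $|D|\le1$, the entries have the stated size. □

**Theorem 2.3** *For every fixed $\alpha>1$, $\mathrm{bits}_\alpha(n)=\Omega(n^{4/3})$.*

**Proof:** Let $k=\lfloor((n-1)/3)^{1/3}\rfloor$, and apply Lemma 2.1 with $d=2$ to the matrices of Lemma 2.2. For $(i,j)\in Z$, the cut $S(i,j)$ is α-minimal exactly when $\sigma(i,j)=0$. This gives $2^{k^4}$ different families. □

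### 2.3 Three and Four Paths

A third path lets us bring every entry of a matrix to the threshold. A fourth lets us compare each entry with many different numbers.

**Theorem 2.4** *For fixed $\alpha>3/2$, $\mathrm{bits}_\alpha(n)=\Omega(n^2)$. For fixed $\alpha>2$, $\mathrm{bits}_\alpha(n)=\Omega(n^2\log n)$.*

**Proof:** Let $k=\lfloor n/5\rfloor$. For $i,j\in[k]$ and $l\in[2k]$, put $z=i+j+l-2k-1$. For every $i$ and $j$ there is an $l$ that makes $z=0$. Apart from terms in at most one variable, $-z^2$ equals $-2ij-2il-2jl$. It is therefore a sum of three matrices whose slacks all equal 2.

For the first claim, take any $\sigma:[k]^2\to\{0,1\}$ and let
$$F(i,j,l)=\sigma(i,j)-z^2.$$
The slacks of σ are at least $-2$, so Lemma 2.1 applies with $d=3$. The cuts with $z=0$ reveal σ, giving $2^{k^2}$ families.

For the second claim, take any $\sigma:[k]^2\to[k]$ and let
$$F(i,j,l,h)=\sigma(i,j)-h-kz^2,\qquad h\in[k].$$
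The slacks of σ are at least $-2k$, so Lemma 2.1 applies with $d=4$. When $z=0$, the least $h$ that gives an α-minimal cut is $\sigma(i,j)$. This gives $k^{k^2}$ families. □

**Remark:** The lower bounds also hold for cuts of value strictly below $\alpha c$. In Lemma 2.1, replace $\lfloor\alpha c\rfloor$ by $\lceil\alpha c\rceil-1$ and take $L=\lceil\alpha c/d\rceil-1$. □

**Remark:** Every cut value in these graphs is an integer of $O(\log n)$ bits. An algorithm that finds all α-minimal cuts by querying cut values therefore needs $\Omega(n^{4/3}/\log n)$ queries for any fixed α > 1. By fixing the random bits, we see that this holds even if it need only succeed with probability 2/3. A single minimum cut can be found with $\tilde O(n)$ queries [MN20]. □

## 3 Counting Sign Patterns

The *pattern* of a matrix is the set of positions of its nonpositive entries. Let $N(a,b)$ be the base-2 logarithm of the number of patterns of $a\times b$ Monge matrices, with $N(a,0)=0$. This function is symmetric, and it is nondecreasing because the last row or column can be repeated.

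Lemma 2.2 shows that $N(n,n)=\Omega(n^{4/3})$. We now prove the matching upper bound. We show that the pattern on half of the columns can be extended to all of them with $O(n^{4/3})$ further bits.

### 3.1 Drawing a Matrix

Fix an $a\times b$ Monge matrix $M$. Subtract $\eta ij$ from entry $(i,j)$ for a small $\eta>0$, and then perturb the entries slightly. This preserves the pattern. We may thus assume that all slacks are positive, that all entries are distinct and nonzero, and that no three curves meet at a point in either of the pictures defined next.

In the *row picture*, column $j$ is the point $(j,0)$. Row $i$ is the piecewise linear curve through the points $(j,M(i,j))$, extended horizontally to $x=0$ and $x=b+1$. We enclose everything in a tall rectangle with sides on these two vertical lines. The difference of two rows is monotone, so two curves meet at most once, and then they cross at a nonintegral abscissa. Position $(i,j)$ is in the pattern exactly when curve $i$ passes below point $j$. The *column picture* is the row picture of the transpose.

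Choose a set $B$ of curves, called the *base*, and a set $W$ of points. A *region* is a nonempty part of the open rectangle obtained by prescribing a side of each base curve. It has the form $\{(x,y):g(x)<y<h(x)\}$. Its projection on the $x$-axis is an interval, because the abscissas at which one curve is below another form an interval.

The *wall* of a point of $W$ is the maximal vertical segment through that point within its region. The walls in a region divide it into *cells*, which are ordered from left to right. We name a cell by its side of each base curve and its rank in this order.

The next lemma says that a drawing costs only a constant number of bits per feature. In particular, we do not have to pay for the names of the points.

**Lemma 3.1** *Let $R\supseteq B$ be a set of curves, and let $X$ be the number of crossings between walls and curves of $R\setminus B$. Suppose a decoder knows the index sets $R,B,W$ and the pattern on $B\times W$. Then a self-delimiting string of $O(|R|^2+|W|+X+1)$ bits lets it determine*

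1. *the pattern on $R\times W$, and*
2. *for each curve of $R\setminus B$ and each named cell, whether the curve passes above, below or through the cell.*

**Proof:** The rectangle, the curves of $R$ and the walls form a connected plane graph. Its vertices are the corners, the endpoints, the crossings and the points of $W$. It has $E=O(|R|^2+|W|+X+1)$ edges. There are at most $12^E$ rooted planar maps with $E$ edges [Tut63], so we can describe this map, rooted at the lower left corner, in $O(E)$ bits.

With $O(E)$ more bits we say which edges belong to curves, to walls and to each side of the rectangle. We also direct each edge rightward or upward, mark the points of $W$, and list the curves in their order along the left side.

The decoder follows each curve from its left end, going straight at every crossing. Each curve divides the rectangle in two, so the decoder learns on which side of it every other part of the map lies. It can thus identify the regions and the walls in each region. The lower ends of these walls occur from left to right along the lower boundary of the region. This gives the order of the walls and the names of the cells, which proves item 2.

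From the pattern on $B\times W$, the decoder knows which points of $W$ lie in each region. Their order from left to right is the order of their indices. It can therefore match them with the marked points of the map, which proves item 1. □

We shall choose the base at random. If each curve is put in the base independently with probability $q$, then the wall at a given point crosses at most $2/q$ curves in expectation. The reason is that in each direction it stops at the first base curve it meets.

### 3.2 Halving the Columns

We use Lemma 3.1 twice. In the row picture it divides the columns into small groups and settles most entries. In the column picture it settles the remaining entries of each group, using the columns already known as the base.

**Lemma 3.2** *For $1\le a,b\le n$, $N(a,b)\le N(a,\lfloor b/2\rfloor)+O(n^{4/3})$.*

**Proof:** Let $\rho=n^{1/3}$. Put each row in $B$ with probability $\rho/n$, each column in $W$ with probability $1/\rho$, and each column in $J$ with probability $1/8$, all independently. We describe a string that determines the pattern of $M$ when the pattern on the columns $J$ is given. It has three parts.

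*Part 1.* Write down $B$, $W$, $J$ and the pattern on the rows $B$. The expected length is $O(n\rho)$.

Consider the cells defined by $B$ and $W$ in the row picture. Assign each column to the cell containing its point, and each column of $W$ to the cell just left of its wall. Let $C_\Delta$ be the *group* of columns assigned to cell Δ. Part 1 tells the decoder the cell of every column.

A group consists of consecutive points of one region, and only its last point can belong to $W$. For fixed $B$, the group of a given column therefore has expected size at most $2\rho$. Summing over the columns gives
$$\mathrm E\sum_\Delta|C_\Delta|^2\le2n\rho. \tag{1}$$

*Part 2.* Divide the rows outside $B$, in order, into $O(n/\rho)$ batches of at most $\lceil\rho\rceil$ rows. For each batch, write the string of Lemma 3.1 with $R$ equal to $B$ together with the batch. Let $X$ be the total number of crossings between rows and walls. Then
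$$\mathrm E X\le(n/\rho)(2n/\rho)=2n^{4/3}.$$
Also $\mathrm E|B|^2=O(\rho^2)$ and $\mathrm E|W|\le n/\rho=\rho^2$. The expected length of this part is thus $O((n/\rho)\rho^2+\mathrm EX)=O(n^{4/3})$.

Let $I_\Delta$ be the set of rows passing through cell Δ. The decoder now knows these sets. If a row outside $B$ misses Δ, then all points of $C_\Delta$ lie on the same side of it as Δ does. So only the entries in the sets $I_\Delta\times C_\Delta$ remain unknown. A row enters a new cell only by crossing a base curve or a wall, and therefore
$$\mathrm E\sum_\Delta|I_\Delta|\le \mathrm E\big[n(|B|+1)+X\big]=O(n^{4/3}). \tag{2}$$

*Part 3.* For each nonempty group, apply Lemma 3.1 in the column picture, with curves $C_\Delta$, base $C_\Delta\cap J$ and points $I_\Delta$. The decoder has the required pattern on the base, and it learns the pattern on $I_\Delta\times C_\Delta$. Since $J$ is independent of $B$ and $W$, the expected number of wall crossings, given $B$ and $W$, is at most $16|I_\Delta|$. The group therefore costs $O(|C_\Delta|^2+|I_\Delta|)$ bits in expectation. By (1) and (2), the expected total is $O(n^{4/3})$.

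By Markov's inequality, the whole string exceeds four times its expected length with probability at most 1/4. Likewise $|J|>b/2$ with probability at most 1/4. Fix an outcome in which neither happens. The pattern of $M$ is then determined by $O(n^{4/3})$ bits and the pattern of a Monge matrix with $a$ rows and at most $\lfloor b/2\rfloor$ columns. □

**Theorem 3.3** *The number of patterns of $n\times n$ Monge matrices is $2^{\Theta(n^{4/3})}$.*

**Proof:** Applying Lemma 3.2 to the columns and then to the rows gives
$$N(n,n)\le N(\lfloor n/2\rfloor,\lfloor n/2\rfloor)+O(n^{4/3}).$$
The resulting geometric series sums to $O(n^{4/3})$. The lower bound follows from Lemma 2.2. □

## 4 Upper Bounds

A partition of the vertices *$h$-respects* a tree on $[n]$ if at most $h$ tree edges join different parts. The tree need not be a subgraph of $G$. The *restriction* of a family of partitions to a tree consists of the members that $h$-respect it. We first reduce counting families to counting restrictions, and then express a restriction by Monge matrices.

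### 4.1 Reduction to One Tree

We need two known results.

* **Tree packing** [NW61, Tut61]; see [Kar00]. A graph with minimum cut value $c$ has a distribution on its spanning trees under which each edge of weight $w$ appears with probability at most $2w/c$.
* **Shearer's lemma** [CGFS86]. Suppose each element of a finite set $U$ lies in at least κ of the subsets $A_1,\dots,A_t$. Then every collection $\mathcal H$ of subsets of $U$ satisfies $|\mathcal H|^\kappa\le\prod_i|\{F\cap A_i:F\in\mathcal H\}|$.

Covering all the small cuts takes $O(\log n)$ sampled trees. Shearer's lemma lets us avoid paying for each of them.

**Lemma 4.1** *Fix $h$, $r$ and $p>0$. Let $\mathcal H$ be a collection of families of partitions of $[n]$ into $r$ parts. Suppose that for each $F\in\mathcal H$ there is a random tree that each member of $F$ $h$-respects with probability at least $p$. Suppose also that, for each tree, the families in $\mathcal H$ have at most $2^\beta$ different restrictions to it. Then*
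$$\log_2|\mathcal H|\le2\beta/p+O(n\log^2n).$$

**Proof:** Only $n^{O(1)}$ partitions $h$-respect a given tree, so each $F\in\mathcal H$ has $n^{O(1)}$ members. Draw $t$ independent trees from the distribution for $F$. By the Chernoff bound, a given member $h$-respects fewer than $pt/2$ of them with probability at most $e^{-pt/8}$. For a suitable $t=O(\log n)$, there is thus a sequence of $t$ trees such that every member of $F$ $h$-respects at least $pt/2$ of them. Assign one such sequence to $F$.

There are at most $n^{nt}=2^{O(n\log^2n)}$ sequences. Fix one, and let $U$ be the set of all partitions into $r$ parts that $h$-respect at least $pt/2$ of its trees. Let $A_i\subseteq U$ consist of those that $h$-respect the $i$th tree. The families assigned to this sequence are subsets of $U$. By Shearer's lemma there are at most $(2^{\beta t})^{2/(pt)}=2^{2\beta/p}$ of them. □

### 4.2 From Trees to Matrices

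Fix $G$ and a tree $T$. For any two tree edges $e\ne f$, there is exactly one cut that crosses $e$ and $f$ and no other tree edge. Call its value $\mathrm{val}(e,f)$. A *block* is a Monge matrix whose rows and columns are indexed by two disjoint sequences of tree edges, and whose entries are $\mathrm{val}(e,f)-\alpha c$. Its *size* is the larger of its two dimensions.

**Lemma 4.2** *If $P$ and $Q$ are edge-disjoint paths in $T$, then the pairs in $P\times Q$ can be divided into at most four blocks. The index sequences depend only on $T$, $P$ and $Q$.*

**Proof:** Let $u\in P$ and $v\in Q$ be the closest vertices of the two paths, possibly equal. They divide each path into at most two arms. Take one arm of each, with edges $e_1,e_2,\dots$ and $f_1,f_2,\dots$ numbered away from $u$ and $v$. Let $X_i$ be the component of $T-e_i$ not containing $u$, and let $Y_j$ be the component of $T-f_j$ not containing $v$. Both sequences decrease, and $X_1\cap Y_1=\emptyset$.

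Write $w(X,Y)$ for the weight of the edges between $X$ and $Y$. Then
$$\mathrm{val}(e_i,f_j)=w(X_i,\overline{X_i})+w(Y_j,\overline{Y_j})-2w(X_i,Y_j).$$
The slacks of this matrix are $2w(X_i\setminus X_{i+1},Y_j\setminus Y_{j+1})\ge0$. □

Taking all pairs of paths in a decomposition of $T$ would be too expensive. Following [MN20], we first discard most pairs of edges.

**Lemma 4.3** *Let $\alpha\le3/2$. There are blocks of sizes $n_1,n_2,\dots$ with the following properties.*

1. *Each pair $\{e,f\}$ occurs at most once among the blocks, and it does occur if $\mathrm{val}(e,f)\le\alpha c$.*
2. $\sum_i n_i^{4/3}=O(n^{4/3})$.
3. *The index sequences are determined by $T$ and $O(n\log n)$ further bits.*

**Proof:** Let $y(e,f)$ be the total weight of the edges of $G$ whose path in $T$ contains both $e$ and $f$. Then $y(e)=y(e,e)$ is the value of a cut, so $y(e)\ge c$. Also
$$\mathrm{val}(e,f)=y(e)+y(f)-2y(e,f).$$
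Say that $e$ is *interested* in $f$ if $y(e,f)\ge y(e)/4$. If $\mathrm{val}(e,f)\le3c/2$, then $2y(e,f)\ge y(e)-c/2\ge y(e)/2$. By symmetry, each of the two edges is then interested in the other.

Root $T$. Given a set of edges none of which is below another, a tree path contains at most two of them. The sum of $y(e,f)$ over the edges $f$ of such a set is therefore at most $2y(e)$, and $e$ is interested in at most eight of them. Hence all the edges in which $e$ is interested lie on at most eight root-to-leaf paths. We record these leaves for every $e$, using $O(n\log n)$ bits. The rest of the construction depends only on this record and on $T$.

Divide the edges of $T$ into *heavy paths* by continuing each edge downward into a child with the largest subtree. The $i$th heavy path met on the way from the root to a leaf has at most $n/2^{i-1}$ edges. Let $\mathcal P(e)$ be the set of heavy paths that share an edge with one of the recorded paths of $e$. Summing a geometric series gives
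$$\sum_{Q\in\mathcal P(e)}|Q|^{1/3}=O(n^{1/3}). \tag{3}$$

For pairs within one heavy path $P$, split $P$ in the middle, apply Lemma 4.2 to the two halves, and recurse on each half. This contributes $O(|P|^{4/3})$ to the sum in item 2, and $O(n^{4/3})$ over all heavy paths.

For different heavy paths $P$ and $Q$, keep only the $a$ edges $e\in P$ with $Q\in\mathcal P(e)$ and the $b$ edges $f\in Q$ with $P\in\mathcal P(f)$. No α-minimal cut is lost. If $a=0$ or $b=0$, no block is needed. Otherwise suppose $a\ge b$, and divide the kept edges of $P$ into $\lceil a/b\rceil$ sets of at most $b$ edges. By Lemma 4.2, each set gives at most four blocks of size at most $b$. The contribution is $O(ab^{1/3})=O(a|Q|^{1/3})$, and we charge $O(|Q|^{1/3})$ of it to each kept edge of $P$. By (3), each tree edge is charged $O(n^{1/3})$ in total. □

**Remark:** Blocks with the same total cost can also be obtained from the circular orders that Sun constructs for a prescribed tree [Sun27, Theorem 4.1]. □

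**Theorem 4.4** *For every fixed $1<\alpha<3/2$, $\mathrm{bits}_\alpha(n)=\Theta(n^{4/3})$.*

**Proof:** The lower bound is Theorem 2.3. For the upper bound, draw a tree from the tree packing distribution. An α-minimal cut crosses at least one of its edges, and at most $2\alpha$ in expectation. It therefore crosses three or more with probability at most $(2\alpha-1)/2$. So we may use Lemma 4.1 with $h=r=2$ and $p=3/2-\alpha$.

To describe the restriction to a tree, we give $n-1$ bits for the cuts that cross one tree edge, the $O(n\log n)$ bits of Lemma 4.3, and the pattern of each block. By Theorem 3.3, the patterns take $O(\sum_i n_i^{4/3})=O(n^{4/3})$ bits. Thus $\beta=O(n^{4/3})$, and the theorem follows. □

### 4.3 Larger Cuts

For larger α we cannot simply store the graph, since its weights are real numbers. A dimension count gives the bound we need.

**Theorem 4.5** *For every fixed $\alpha\ge 1$, $\mathrm{bits}_\alpha(n)=O(n^2\log n)$.*

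**Proof:** By tree packing and Markov's inequality, Lemma 4.1 applies with $h=\lceil4\alpha\rceil$ and $p=1/2$. For a fixed tree there are $m=n^{O(1)}$ candidate cuts. The restriction is determined by the signs of $m$ linear forms in $D=\binom n2+1$ variables, namely the edge weights and the threshold $\alpha c$. An arrangement of $m$ hyperplanes in $\mathbb R^D$ has at most $(2m+1)^D$ faces. Hence $\beta=O(n^2\log n)$. □

## 5 A Cut Data Structure

Theorem 4.4 does not say how to decode quickly. If we spend a word where Section 3 spent a bit, the encoding becomes simpler and supports fast queries.

**Lemma 5.1** *The pattern of a Monge matrix with at most $n$ rows and columns can be stored in $O(n^{4/3})$ words so that any position can be tested in constant time.*

**Proof:** Perturb the matrix as in Section 3.1 and choose $B$ and $W$ as in Lemma 3.2. The difference of two rows changes sign at most once. If we store the place where it does, we can compare the two rows in any column in constant time. The same holds for two columns. We store

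* the cell of each column, and the base rows immediately above and below its point, if they exist;
* the place of the sign change for each pair consisting of a row and a base row;
* the place of the sign change for each pair of columns in the same group;
* for each cell Δ and each $i\in I_\Delta$, the column $j^*\in C_\Delta$ with the largest negative entry in row $i$, if there is one.

The last items are kept in a perfect hash table [FKS84]. By (1) and (2), the expected total size is $O(n^{4/3})$ words.

To test $(i,j)$, compare row $i$ in column $j$ with the two base rows stored for $j$. If it is at or above the upper one, the entry is positive. If it is at or below the lower one, the entry is negative. Otherwise row $i$ passes through the cell of $j$. In that case the entry is negative exactly when $j^*$ exists and $M(i,j)\le M(i,j^*)$. □

**Theorem 5.2** *For fixed $1<\alpha<3/2$, the α-minimal cuts of a graph can be stored in $O(n^{4/3}\log n)$ words so that whether a given cut is α-minimal can be decided in $O(n\log n)$ time. For rational α and integer weights, the structure can be built with high probability in polynomial time.*

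**Proof:** Draw $O(\log n)$ trees from the tree packing distribution. With high probability every α-minimal cut 2-respects one of them. For each tree, store the tree itself, one bit for each cut that crosses a single tree edge, and the structure of Lemma 5.1 for each block of Lemma 4.3. For each tree edge, also store a sorted list of the blocks in which it occurs, with its position in each. This takes $O(n^{4/3})$ words per tree.

Given a cut, we spend $O(n)$ time per tree looking for a tree that it 2-respects. If there is none, the cut is not α-minimal. If the cut crosses one edge of the tree found, we read the stored bit. If it crosses two, we scan their lists for the block in which they form an entry. Each list has fewer than $n$ items, since no pair occurs twice. We answer from that block, or answer no if there is no such block.

An optimal fractional tree packing can be computed in polynomial time [Bar95], and all the other steps are explicit. □

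## 6 Multiway Cuts

For three or more parts, even the exactly minimum cuts have no small representation. A simple example gives a quadratic lower bound. The dimension count of Theorem 4.5 would miss it by a logarithmic factor, so we count faces of a polytope instead. The volume argument we use is the one Bárány gave for facets of 0/1-polytopes; see [Zie00].

**Lemma 6.1** *The convex hull of a set of integer vectors in $\mathbb R^D$, each of $\ell_1$-norm at most $R\ge 1$, has at most $2^{D+1}(2R)^D$ nonempty faces.*

**Proof:** If the hull has dimension $D'<D$, project it injectively onto a suitable set of $D'$ coordinates. We may thus assume that it has full dimension. Triangulate it using its own vertices. Each simplex has volume at least $1/D!$, and the $\ell_1$-ball has volume $(2R)^D/D!$. So there are at most $(2R)^D$ simplices. Every face of the hull has the same affine span as a face of one of them. □

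**Theorem 6.2** *For every fixed $r\ge3$, the number of different families of minimum $r$-way cuts of weighted graphs on $[n]$ is $2^{\Theta(n^2)}$.*

**Proof:** For the lower bound, take a hub, $r-3$ pendants joined to it by edges of weight 1, and $k=n-r+2$ main vertices. Place on the main vertices any simple graph σ with unit weights and at least one edge. Join each main vertex to the hub by an edge that brings its weighted degree to $\Lambda=3k+r$.

An $r$-way cut that separates three main vertices from the hub has value at least $3(\Lambda-k)=2\Lambda+r$. Any other $r$-way cut has at most $r-1$ vertices outside the part containing the hub. Its other parts must therefore be singletons, namely the pendants and two main vertices $i$ and $j$. Its value is $2\Lambda+r-4$ if $(i,j)$ is an edge of σ, and $2\Lambda+r-3$ otherwise. Hence the minimum $r$-way cuts determine σ.

For the upper bound we use Lemma 4.1. Let $c_r$ be the minimum $r$-way cut value. Start with all the vertices in one piece. As long as the subgraph induced by some piece has a cut of value less than $c_r/(r-1)$, split the piece along that cut. This happens at most $r-2$ times, since $r-1$ splits would give an $r$-way cut of value less than $c_r$.

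Draw a tree from the tree packing distribution of each final piece, and connect these trees by at most $r-2$ arbitrary edges. A minimum $r$-way cut crosses at most $2(r-1)+(r-2)<3r$ tree edges in expectation. We may therefore take $h=6r$ and $p=1/2$.

It remains to count restrictions to a fixed tree $T$. Root $T$, and let $\chi_e$ be the indicator vector of the vertices below tree edge $e$. Define
$$\langle x,x'\rangle=\sum_{(u,v)\in E(G)}w(u,v)(x_u-x_v)(x'_u-x'_v).$$
Let $z\in\mathbb R^{(n-1)^2}$ have coordinates $z_{ef}=\langle\chi_e,\chi_f\rangle$.

Suppose the partition Π $h$-respects $T$. The indicator vector $x$ of any of its parts is a constant vector plus at most $h$ terms $\pm\chi_e$, one for each tree edge leaving the part. Twice the value of Π is the sum of $\langle x,x\rangle$ over its parts. It therefore equals $a_\Pi\cdot z$ for an integer vector $a_\Pi$ of $\ell_1$-norm at most $rh^2$ that depends only on $T$ and Π.

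A nonempty restriction consists of exactly those Π that minimize $a_\Pi\cdot z$. It is thus determined by a face of the convex hull of the vectors $a_\Pi$. Lemma 6.1 gives $\beta=O(n^2)$, and Lemma 4.1 completes the proof. □

## 7 Conclusions

We have determined the exponent of $\mathrm{bits}_\alpha(n)$ for every fixed α except 3/2. At that value both of our arguments fail. A cut need not 2-respect any tree of the packing, and three paths leave no room for the light edges of Lemma 2.1. Is the answer there still close to $n^{4/3}$?

For $3/2<\alpha\le2$, a logarithmic gap remains. A first step would be to decide whether sums $M_{12}(i,j)+M_{13}(i,l)+M_{23}(j,l)$ of $n\times n$ Monge matrices have only $2^{O(n^2)}$ sign patterns.

Finally, our lower bounds distinguish cut values whose ratio is $1+n^{-\Theta(1)}$. Suppose a representation may err on cuts of value between $\alpha c$ and $(\alpha+\epsilon)c$. It would be interesting to know, for α < 3/2, how the required space grows from nearly linear to $n^{4/3}$ as ε decreases.
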